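# Seed Search Is Optimal for Low-Degree Clustering with Many Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of clustering $N=nL$ points from a mixture of $L$ components when the clusters are many and small. One can always try every set of $K$ points as a seed. We prove that in *every* mixture model with iid components, estimators of degree $K$ do no better than this search, up to factors polynomial in $n$. Here the degree counts points, and the estimator may apply arbitrary functions to them. For $L\ge n^{2+\epsilon}$ random $d$-dimensional subspaces of $\mathbb R^p$, the theorem shows that the known condition $d/p=O(\log n/\log L)$ for greedy subspace clustering is necessary, up to a constant, for estimators of bounded degree. Beyond that condition, degree of order $\min\{d,\ pd\log L/(p-d)^2\}$ is required. A seeded greedy algorithm clusters exactly with seeds of this order when $d/p$ is bounded below. For sufficiently many hyperplanes, degree $d$ fails and degree $d+1$ succeeds. The theorem also determines the critical degree for Gaussian mixtures with many components.

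## 1 Introduction

In subspace clustering, unlabeled points lie on $L$ unknown $d$-dimensional subspaces of $\mathbb R^p$, and the task is to group them by subspace. If the points are random, $d+1$ of them per subspace determine the answer, because $d+1$ points are linearly dependent only when they share a subspace. Searching for such dependencies is the RANSAC approach [8], and it takes time exponential in $d$.

Park, Caramanis and Sanghavi [1] showed that the search can often be replaced by greedy growth from a single point. Their Nearest Subspace Neighbor algorithm (NSN) repeatedly adds the point closest to the current span. With $n$ points on each of $L$ random subspaces, and $n$ moderately larger than $d$, it yields exact clustering if
$$\frac dp=O\Big(\frac{\log n}{\log (ndL)}\Big). \tag{1}$$
This leaves two questions. Is (1) a limitation of the greedy rule or of the problem? And what does clustering cost once (1) fails?

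Between NSN and RANSAC lies a family of algorithms that try all seeds of $K$ points and grow each one greedily. We compare seed search with all estimators of *degree* $K$, meaning sums of arbitrary functions of $K$ points. Such estimators include moment statistics, motif counts and short power iterations of kernel matrices. They can pool weak evidence from all $N^K$ tuples, so they might succeed even when no single tuple is conclusive.

**Our contributions:** *(a)* We prove a **lower bound for every mixture model**. When the clusters are many, pooling does not help: degree-$K$ estimators fail unless clusters contain at most $K$ points that already have a large likelihood ratio. A converse shows that seed search exploits such points. The components need not be smooth, have additive noise, or have densities. *(b)* We deduce the **critical degree of subspace clustering** with many subspaces, up to and including hyperplanes, and give a seeded NSN that matches it (Table 1). *(c)* We obtain the corresponding result for Gaussian mixtures.

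| Regime | Critical degree, or seed size | Running time |
|---|---|---|
| Condition (1), from [1] | one seed point | polynomial |
| $d/p$ fixed, $\frac d{p-d}\ge C\frac{\log n}{\log L}$ | $\Theta(\log d)$ | $d^{O(\log d)}$ |
| $p-d=d^{1-a}$, $0<a<\frac12$ | $\Theta(d^{2a}\log d)$ | $\exp(\tilde O(d^{2a}))$ |
| $p-d\le\sqrt d$ | $\Theta(d)$ | $\exp(\tilde O(d))$ |
| $p-d=1$, $L\ge n^C$ | degree exactly $d+1$ | $N^{d+O(1)}$ |

*Table 1: Random subspaces, with $n$ and $L\ge n^{2+\epsilon}$ polynomial in $d$. The last four rows are proved here. Their lower bounds hold for all $n\ge d$, and the algorithm needs $d+1$ points per subspace. An estimator of the stated degree $K$ succeeds when $n\gg K^2$.*

### 1.1 Related work

Sparse subspace clustering [2, 3], thresholding [4] and NSN [1] were analyzed under upper bounds on $d/p$ or on the affinity between subspaces. Li and Gu [5] obtained small error for two subspaces of affinity close to one, and Wang et al. [6] analyzed the $K$-subspaces method at constant affinity. Algebraic methods [7] use polynomial lifts of the data. Hardt and Moitra [9] proved worst-case hardness for recovering one subspace among outliers, under the small set expansion hypothesis. That result does not apply to the random model of [1, 3].

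Our notion of degree is the coordinate or samplewise degree of [10–12], used in the estimation framework of Schramm and Wein [13]. Lower bounds for clustering with many groups have been proved for particular families of models. Even, Giraud and Verzelen [15] and Carpentier and Verzelen [16] treat Gaussian mixtures, and Carpentier, Giraud and Verzelen [17] treat block models. These results cover more ratios of $n$ to $L$ than ours. The Gaussian bounds concern polynomials and are aimed at logarithmic degree. For example, at separation $\Delta$, Theorem 2.1 of [16] reaches degree at most $(p/\Delta^4)^{1/800}$. In our regime we reach the correct order $p\log L/\Delta^4$.

Several ingredients have precedents. Trading seed size against signal strength is the idea of subexponential sparse PCA [18]. Dual certificates built from unobserved variables are due to Sohn and Wein [14]. Conditioning away rare events appears in low-degree detection [19]. Our inversion step is modeled on the virial inversion of statistical mechanics [20].

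Low-degree bounds are evidence of hardness rather than bounds for all algorithms, and their predictions can fail [21, 22]. The subspace recovery algorithm of Jia and Vijayaraghavan [21] beats low-degree polynomials by testing tuples of constant size. Counts of such tuples have constant degree in our sense, so our lower bounds cover them.

### 1.2 Notation

The points are $y_1,\dots,y_N$, with labels $w_i\in[L]=\{1,\dots,L\}$. We write $N=nL$ for integers $n,L\ge2$, and $r=p-d\ge1$. The falling factorial is $(m)_k$. Positive constants $c,C$ may change from line to line.

A *component* is a probability measure $\theta$ on a standard Borel space $\Omega$, drawn from a known prior $\Pi$. The law of $k$ points from one random component is $\nu_k=\mathbb E\,\theta^{\otimes k}$. Put $\sigma=\nu_1$, so that $k$ points from $k$ different components have law $\sigma^k$. We fix symmetric versions of the likelihood ratios
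$$\Lambda_k=\frac{d\nu_k}{d\sigma^k},$$
with $\Lambda_k=\infty$ on a $\sigma^k$-null set carrying the singular part, and $\Lambda_0=\Lambda_1=1$.

## 2 Algorithms

### 2.1 Seeded NSN

The first algorithm starts NSN from $k_0$ points. As in the recovery step of [1], it checks a candidate subspace by counting the points on it.

> **Algorithm 1: Seeded NSN.** *Input:* the points, $d$, and a seed size $k_0\le d$.
> 1. For every $I\subset[N]$ with $|I|=k_0$:
>    - While $|I|<d$, add to $I$ the index $j\notin I$ whose point has the longest projection on $\mathrm{span}\{y_i:i\in I\}$.
>    - Keep the final span if it contains more than $d$ points.
> 2. Label each point by the kept subspace that contains it.

The cost is $O(N^{k_0+1}pd)$ arithmetic operations. For random subspaces, $\Lambda_k$ is a decreasing function of the volume spanned by the $k$ points (Lemma A.3). Each greedy step therefore maximizes the likelihood ratio, which suggests what a good seed is in a general model.

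### 2.2 Witness scan

A *$(K,t)$-witness* is a collection of $k$ points, $2\le k\le K$, on which $\Lambda_k>t^{k-1}$. The natural scale is $t\approx L$, since $k$ given points share a label with probability $L^{1-k}$.

> **Algorithm 2: Witness scan.** *Input:* the points, $K$ and $t$.
> 1. Go through the sets of $2$ to $K$ points in uniformly random order. Keep a set if it is a $(K,t)$-witness disjoint from all sets kept so far.
> 2. Declare two points to be neighbors if they lie in the same kept set.

This takes at most $N^K$ evaluations of a likelihood ratio.

## 3 Theoretical results

### 3.1 Statistical models

- **General mixture model.** The components $\theta_1,\dots,\theta_L$ are iid from $\Pi$. The labels are iid uniform on $[L]$. Given these, the points $y_i\sim\theta_{w_i}$ are independent.
- **Fully random model.** This is the case where $\theta$ is uniform on the unit sphere of a uniformly random $d$-dimensional subspace of $\mathbb R^p$, with $d\ge2$. It is the model of [1] with iid labels in place of exactly equal cluster sizes.
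- **Semi-random model.** The labels and the subspaces $\mathcal D_1,\dots,\mathcal D_L$ are fixed. The points are independent and uniform on the unit spheres of their subspaces. For orthonormal bases $D_l$, put $\max\mathrm{aff}=\max_{l\ne l'}\|D_l^\top D_{l'}\|_F/\sqrt d$.

Following [13, 15], we measure clustering by the estimation of $\chi=\mathbb I\{w_1=w_2\}$. An estimator has *degree* $K\ge2$ if
$$f=\sum_{S\subset\{3,\dots,N\},\ |S|=K-2}f_S(y_1,y_2,y_S)$$
for arbitrary square-integrable functions $f_S$. This includes polynomials of degree $K-2$ in any features of the points that have finite moments. Define
$$\mathrm{Corr}(f)=\frac{\mathbb E[\chi f]^2}{\mathbb E[\chi^2]\,\mathbb E[f^2]},\qquad \mathrm{Corr}_K=\sup_{f\text{ of degree }K}\mathrm{Corr}(f)\in[1/L,1].$$
The least mean squared error at degree $K$ is $(1-\mathrm{Corr}_K)/L$. Thus $\mathrm{Corr}_K\to0$ means that no such estimator asymptotically improves on $f=0$.

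Let $q_m(K,t)$ be the probability that $m$ points $z_1,\dots,z_m$ from one random component contain a $(K,t)$-witness. The model is *homogeneous* (for the given $K,t$) if this event is independent of $z_1$ for every $m$. The fully random model is homogeneous by rotation invariance.

### 3.2 Main theorems

Our main theorem makes no assumption on the prior.

**Theorem 3.1.** *There is an absolute constant $C$ such that the following holds in every general mixture model, for $2\le K\le n$.*

*a. If $1\le t\le10^{-5}L/n^4$, then*
$$\mathrm{Corr}_K\le 8\,q_{4n}(K,t)+C\Big(\frac{n^2t}{L}+e^{-n/2}\Big).$$
*In a homogeneous model this holds for $1\le t\le10^{-5}L/n^2$, with $t/L$ in place of $n^2t/L$.*

*b. Let $n\ge8$ and $q=q_{\lfloor n/2\rfloor}(K,t)$. If $tq\ge4n^3L$, then the indicator $f$ that Algorithm 2 declares $y_1,y_2$ neighbors satisfies $\mathrm{Corr}(f)\ge q/(2n^5)$.*

The two parts combine into a comparison. Suppose that some degree-$K$ estimator has correlation $\eta\ge Ce^{-n/2}$ with $L$ clusters of mean size $n$. Take any $2\le L'\le c\eta^2L/n^7$. Part a, with $t$ a small multiple of $\eta L/n^4$, gives $q_{4n}(K,t)\ge\eta/16$. By part b, the scan has correlation at least $c\eta/n^5$ with $L'$ clusters of mean size $8n$. This is the sense in which seed search is optimal in every model.

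In specific models the polynomial losses affect the critical degree only by a constant factor, or not at all.

**Theorem 3.2.** *For every $\epsilon>0$ there are $c,C>0$ with the following property. Consider the fully random model with*
$$n\ge d,\qquad L\ge n^{2+\epsilon},\qquad \frac d{p-d}\ge\frac{C\log n}{\log L}. \tag{2}$$

*a. If $K\le c\min\{d,\ pd\log L/(p-d)^2\}$, then $\mathrm{Corr}_K\le C/n$.*

*b. If $p-d\le c\log L/\log n$, then $\mathrm{Corr}_d\le C/n$.*

*c. If $K=\min\{d+1,\ \lceil320p^2\log N/(p-d)^2\rceil\}$, then $\mathrm{Corr}_K\ge1-CK^2/n$.*

Up to a constant, the last inequality in (2) holds whenever (1) fails. The degree in part a is then at least of order $\min\{d,\log n\}$. So with many subspaces, no estimator of bounded degree improves on the order of the condition in [1].

Parts a and c match up to a constant when $d/p$ is bounded below and $n\gg K^2$. The first requirement follows from (2) when $L$ is polynomial in $n$. For small codimension and $n\gg d^2$, parts b and c show that the correlation jumps from $o(1)$ to $1-o(1)$ at degree $d+1$, the number of points in a RANSAC test.

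The lower bounds persist under independent noise or missing entries. Indeed, averaging an estimator over the noise preserves its degree and cannot decrease its correlation.

Greedy growth attains the same order for arbitrary subspaces, with only $d+1$ points on each.

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. In the semi-random model, suppose that every subspace has at least $d+1$ points and that $(\max\mathrm{aff})^2\le1-\gamma$ with $\gamma>0$. Then Algorithm 1 with*
$$k_0=\min\{d,\lceil C\gamma^{-2}\log N\rceil\}$$
*recovers all subspaces and clusters exactly with probability at least $1-1/N$. In the fully random model, given labels with at least $d+1$ points per subspace, the choice $\gamma=(p-d)/(2p)$ succeeds with probability at least $1-2/N$.*

Our last theorem applies Theorem 3.1 to a model that is not homogeneous.

**Theorem 3.4.** *There are absolute constants $c,C_1,C$ with the following property. Let $\theta=\mathcal N(\mu,I_p)$ with $\mu\sim\mathcal N(0,\Delta^2I_p/p)$. Suppose $L\ge n^5$ and $C\log L\le\Delta^2\le\sqrt p$, and put $K_*=p\log L/\Delta^4$. Then $\mathrm{Corr}_K\le C/n$ for $K\le\min\{n,cK_*\}$, and $\mathrm{Corr}_K\ge1-CK^2/n$ for $K=\lceil C_1K_*\rceil$.*

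Some restriction to many clusters is needed, since for $n\gg L$ spectral methods do gain by pooling weak evidence [15]. Our lower bounds say nothing about $L\le n^2$.

## Appendix A: Proofs

### A.1 Proof outline

The main task is Theorem 3.1a. We compare the law of the data when $y_1,y_2$ share a cluster with its law when they do not. We look for a signed reweighting $W$ of the second law, with small second moment, that reproduces all degree-$K$ expectations of the first.

To imitate a common cluster, $W$ must insert suitable companions of $y_1,y_2$. It takes them from the other clusters, at most one from each. Every inserted point brings along its own cluster, whose effect must be cancelled by further insertions, and so on. We solve this recursion by inverting a formal power series. If the clusters contain no witnesses, the terms of the solution decay geometrically.

The other lower bounds then reduce to moment estimates for $\Lambda_k$.

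### A.2 Preliminary lemmas

We use three standard facts. Point configurations are multisets, and $X+z$ denotes $X$ with the points of $z$ added.

- **Mecke formula [23].** For a Poisson process $X$ with finite intensity $\mu$, we have $\mathbb E\sum_zh(z,X)=\int\mathbb E\,h(z,X+z)\,d\mu^j(z)$. The sum is over ordered $j$-tuples of distinct members of $X$.
- **Wishart matrices [24].** For real $D>k-1$, the correlation matrix $G$ of a $k\times k$ standard Wishart matrix with $D$ degrees of freedom has density
$$e^{-\varphi_k(D)}(\det G)^{(D-k-1)/2},\qquad e^{\varphi_k(D)}=\pi^{k(k-1)/4}\prod_{i=0}^{k-1}\frac{\Gamma((D-i)/2)}{\Gamma(D/2)}. \tag{3}$$
 Disjoint diagonal blocks are independent, with densities of the same form. For integer $D$, this is the Gram matrix of $k$ independent uniform unit vectors in $\mathbb R^D$.
- **Concentration [25].** Let $x$ be a uniform unit vector in $\mathbb R^D$ and $0<\eta<1$. Its squared projection on a fixed $k$-dimensional subspace lies in $(1\pm\eta)k/D$ except with probability $2e^{-c\eta^2k}$. A $2$-Lipschitz function of $x$ is within $\eta$ of its mean except with probability $2e^{-c\eta^2D}$.

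For a partition $\pi$ of $[k]$, let $\nu_\pi$ be the law of $k$ points whose blocks come from independent components. Let $\mathrm{cr}(\pi)$ count the pairs separated by $\pi$, and put $B(\pi)=\int\sqrt{d\nu_k\,d\nu_\pi}$.

**Lemma A.1.** *Suppose $\alpha>0$, $t^\alpha\ge n^{14}$, and $\log\mathbb E_{\nu_k}\Lambda_k^\alpha\le\frac\alpha2(k-1)\log t$ for $2\le k\le K$. Then $q_{4n}(K,t)\le2/n$.*

**Lemma A.2.** *If $B(\pi)\le N^{-20\,\mathrm{cr}(\pi)/K}$ for every partition $\pi$ of $[K]$, then $\mathrm{Corr}_K\ge1-CK^2/n$.*

**Lemma A.3.** *In the fully random model, let $2\le k\le d$ and let $G$ be the Gram matrix of the $k$ points. Then $\Lambda_k=e^{\varphi_k(p)-\varphi_k(d)}(\det G)^{-r/2}$, and for $\alpha>0$:*

*a. If $k\le d/4$ and $\alpha r\le d/2$, then $\log\mathbb E_{\nu_k}\Lambda_k^\alpha\le6\alpha(1+\alpha)k(k-1)r^2/(pd)$.*

*b. If $\alpha r\le1/2$, then $\log\mathbb E_{\nu_k}\Lambda_k^\alpha\le5\alpha r(k-1)$.*

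*c. $B(\pi)\le\exp(-r^2\mathrm{cr}(\pi)/(16p^2))$.*

**Lemma A.4.** *In the model of Theorem 3.4, put $\beta=\Delta^2/(p+\Delta^2)$. If $\alpha>0$ and $\max\{1,\alpha\}k\beta\le1/2$, then*
$$\log\mathbb E_{\nu_k}\Lambda_k^\alpha\le\tfrac12\alpha(1+\alpha)k(k-1)p\beta^2.$$
*If $k\beta\le1$, then $B(\pi)\le\exp(-p\beta^2\mathrm{cr}(\pi)/32)$.*

### A.3 Proof of Theorem 3.1a

Put $s=K-2$. Let $\delta=1/(4n+4)$ in general, and $\delta=1/2$ in the homogeneous case. In both cases the hypothesis gives
$$1\le t\le\frac{\delta^2L}{1600\,n^2}. \tag{4}$$

**Step 1: Poisson clusters**

By approximation we may assume that the $f_S$ are bounded. Averaging $f$ over permutations of $\{3,\dots,N\}$ preserves $\mathbb E[\chi f]$ and does not increase $\mathbb Ef^2$. So we may take $f$ to be the average of $g(y_1,y_2,y_S)$ over all $s$-sets $S$, where $g$ is bounded and symmetric in $y_S$.

For $|S\cap S'|=j$, put $\zeta_j=\mathbb E[g(y_1,y_2,y_S)g(y_1,y_2,y_{S'})]$. Given the components, $y_1,y_2$ and the $j$ shared points, the two factors are iid. Hence $\zeta_j\ge0$. With $N'=N-2$,
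$$\mathbb Ef^2=\sum_j\binom sj^2j!\,\frac{(N'-s)_{s-j}}{(N')_s}\,\zeta_j\ \ge\ \frac12\sum_j\binom sj^2j!\,N^{-j}\zeta_j,$$
because $(1-2s/N')^s\ge1/2$ by (4) and $s\le n$.

Keep $y_1,y_2$ and their labels. Replace the other points by a Poisson process $Y$ of intensity $n\sum_l\theta_l$. Let $F$ be $N^{-s}$ times the sum of $g(y_1,y_2,z)$ over ordered $s$-tuples $z$ of distinct members of $Y$. The Mecke formula gives
$$\mathbb E[\chi F]=\mathbb E[\chi f],\qquad \mathbb EF^2=\sum_j\binom sj^2j!\,N^{-j}\zeta_j\le2\,\mathbb Ef^2. \tag{5}$$

We realize $Y$ by thinning. Given the components, let $X_l$ be independent Poisson processes of intensity $2n\theta_l$. Give each point $z$ an independent uniform sign $\varepsilon_z$. Then $Y$ is the union of the positively signed parts $X_l^+$.

**Step 2: Good clusters**

For $R\subset\Omega$, call a configuration *$R$-good* if it contains no $(K,t)$-witness and no point of $R$. This property ignores signs and passes to subconfigurations.

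Draw $\theta\sim\Pi$. Given $\theta$, draw independent points $z_1,z_2,\ldots\sim\theta$ and an independent Poisson process $X$ of intensity $2n\theta$. Define
$$\omega_R(z)=\Pr\{X+z_1\text{ is }R\text{-good}\mid z_1=z\},\qquad b_R=\Pr\{X+z_1+z_2\text{ is not }R\text{-good}\}.$$
Since $\mathbb E2^{|X|}=e^{2n}$, Markov's inequality gives
$$b:=b_\emptyset\le q_{4n}(K,t)+4e^{-n/2}.$$
We may assume $b\le1/8$, as otherwise the claim is trivial. We now find a set $R$ with
$$b_R\le2b,\qquad \omega_R\ge\delta\ \text{ outside }R. \tag{6}$$

In a homogeneous model take $R=\emptyset$, since $\omega_\emptyset$ is a constant that is at least $1-b$.

In general, put $R_0=\emptyset$ and $R_{i+1}=R_i\cup\{\omega_{R_i}<\delta\}$, and let $R=\bigcup_iR_i$. Configurations are finite, so $\omega_{R_i}\downarrow\omega_R$. Hence $\omega_R\ge\delta$ outside $R$.

If $X+z_1+z_2$ is $R_i$-good but not $R_{i+1}$-good, one of its points lies in $R_{i+1}\setminus R_i$. By the Mecke formula, and because goodness passes to subconfigurations, this has probability at most
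$$(2n+2)\int_{R_{i+1}\setminus R_i}\omega_{R_i}\,d\sigma\le\tfrac12\sigma(R_{i+1}\setminus R_i).$$
Summing gives $b_R\le b+\sigma(R)/2$. Also $\sigma(R)=\Pr\{z_1\in R\}\le b_R$. This proves (6).

From now on "good" means $R$-good. For a tuple $z$ of $k\le K$ points, define
$$\bar\Lambda(z)=\Lambda_k(z)\,\Pr\{X+z\text{ is good}\mid (z_1,\dots,z_k)=z\},$$
with value $0$ if $z$ itself is not good. The singular part of $\nu_k$ consists of witnesses. So $\bar\Lambda\,d\sigma^k$ is exactly the law of $(z_1,\dots,z_k)$ restricted to the event that $X+z$ is good.

For a tuple $A$ with $|A|+j\le K$, the following hold up to null sets:
$$\bar\Lambda(A)\le t^{|A|-1}\ \ (|A|\ge1),\qquad \int\bar\Lambda(A,z)\,d\sigma^j(z)\le\bar\Lambda(A). \tag{7}$$
Moreover $\bar\Lambda(\emptyset)\ge3/4$, and $\bar\Lambda(z)\ge\delta$ for a single point $z\notin R$.

For $|A|\le2$ with $\bar\Lambda(A)>0$, let $P_A$ be the law of $X$ given that $(z_1,\dots,z_{|A|})=A$ and that $X+A$ is good. By the Mecke formula, for $j\le s$, the mean measure of ordered $j$-tuples of distinct members of $X$ under $P_A$ is
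$$(2n)^j\,\frac{\bar\Lambda(A,z)}{\bar\Lambda(A)}\,d\sigma^j(z). \tag{8}$$

**Step 3: Inverting the generating series**

Let $d\tau(z)=\bar\Lambda(z)\,d\sigma(z)/\bar\Lambda(\emptyset)$, a finite measure on $\Omega\setminus R$. A *series* in a bounded function $u$ is an expression
$$\Phi(u)=\sum_{j=0}^s\int\phi_j\,u^{\otimes j}\,d\tau^j$$
with bounded kernels $\phi_j$, not necessarily symmetric. Terms of degree above $s$ in $u$ are discarded in all operations.

For a power series $h(V)$, write $\Phi\prec h$ if each $\|\phi_j\|_{L^2(\tau^j)}$ is at most the $j$th coefficient of $h$. We need three rules.

1. If $\Phi\prec h$ and $\Phi'\prec h'$, then $\Phi\Phi'\prec hh'$.
2. If $\Phi\prec h$ and both have constant term $1$, then $1/\Phi=\sum_i(1-\Phi)^i\prec1/(2-h)$.
3. If $\Phi\prec h$ and $H_z\prec h'$ for all $z$, then substituting $u(z)=v(z)H_z(v)$ gives a series in $v$ that is $\prec h(Vh'(V))$.

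The first two hold because norms multiply under tensor products. For the third, each new kernel is a sum of terms $\phi_j(z_1,\dots,z_j)\prod_i\kappa_i(z_i;z_i')$, where $\kappa_i(z;\cdot)$ is a kernel of $H_z$ and the tuples $z_i'$ are separate variables. Integrating the $z_i'$ first bounds the norm of such a term by $\|\phi_j\|\prod_i\sup_z\|\kappa_i(z;\cdot)\|$.

By (8), the generating series of the positive points under $P_A$ is
$$Z_A(u):=\mathbb E_{P_A}\prod_{z\in X^+}(1+u(z))=\sum_j\frac{n^j}{j!}\int\ell_j\,u^{\otimes j}\,d\tau^j,\qquad \ell_j(z)=\frac{\bar\Lambda(A,z)\,\bar\Lambda(\emptyset)^j}{\bar\Lambda(A)\prod_i\bar\Lambda(z_i)}.$$
By (7), $\int\ell_j\,d\tau^j\le1$ and $0\le\ell_j\le t^{|A|+j-1}/(\bar\Lambda(A)\delta^j)$. The latter quantity therefore also bounds $\|\ell_j\|^2$.

Put $a=n\sqrt t/\delta$, and fix a pair $y=(y_1,y_2)$ with $\bar\Lambda(y)>0$. Since $\bar\Lambda(A)\ge\delta$ for $|A|\le1$, we obtain
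$$Z_\emptyset\prec e^{aV},\qquad Z_z\prec e^{aV}\ \ (z\notin R),\qquad Z_y\prec\sqrt{t/\bar\Lambda(y)}\;e^{aV}. \tag{9}$$

Consider the change of variables
$$v(z)=u(z)\,Z_z(u)/Z_\emptyset(u). \tag{10}$$
To invert it, set $H^{(0)}_z=1$ and $H^{(i+1)}_z(v)=(Z_\emptyset/Z_z)(vH^{(i)}(v))$. Here $vH^{(i)}(v)$ is the function $z\mapsto v(z)H_z^{(i)}(v)$.

Under (10), $vH^{(i)}(v)$ agrees with $u$ through degree $i+1$. This is clear for $i=0$. If it holds for $i$, then $H_z^{(i+1)}(v)$ agrees with $Z_\emptyset(u)/Z_z(u)$ through degree $i+1$, and multiplication by $v(z)$ gains one degree.

Let $\mathcal E(V)=e^{aV}/(2-e^{aV})$. The three rules give $H_z^{(i)}\prec h_i$, where $h_0=1$ and $h_{i+1}(V)=\mathcal E(Vh_i(V))$. At $V_0=1/(10a)$ we have $\mathcal E(2V_0)<1.6$, so $h_i(V_0)\le2$ for all $i$.

Substitute $u=vH^{(s)}(v)$ into $Z_yZ_\emptyset/(Z_{y_1}Z_{y_2})$. By (9), the result is $\prec\sqrt{t/\bar\Lambda(y)}\,\mathcal E(Vh_s(V))^2$. Evaluating this majorant at $V_0$ bounds its coefficients. We obtain kernels $\psi_k$, depending on $y$, such that under (10)
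$$\sum_{k=0}^s\int\psi_k\,v^{\otimes k}\,d\tau^k=\frac{Z_y(u)Z_\emptyset(u)}{Z_{y_1}(u)Z_{y_2}(u)},\qquad \|\psi_k\|\le3\sqrt{t/\bar\Lambda(y)}\,(10a)^k. \tag{11}$$

**Step 4: The reweighting**

Let $J=\{l\ge3:X_l\text{ is good}\}$ and $M=|J|$. Let $\mathcal F$ be generated by $J$ and the signed configurations $X_l$ with $l\ge3$, $l\notin J$. Condition on $\mathcal F$ and suppose $M\ge L/2$. The $X_l$ with $l\in J$ are then iid with law $P_\emptyset$.

Complete them to two laws by adding independent configurations $X_1,X_2$:

- under $Q_=$, let $X_1\sim P_y$ and $X_2\sim P_\emptyset$;
- under $Q_{\ne}$, let $X_1\sim P_{y_1}$ and $X_2\sim P_{y_2}$.

The signs remain independent and uniform. Define $W=\sum_{k=0}^sW_k$ by
$$W_k=\frac1{n^k(M)_k}\sum_{\substack{l_1,\dots,l_k\in J\\ \text{distinct}}}\ \sum_{z_1\in X_{l_1},\dots,z_k\in X_{l_k}}\varepsilon_{z_1}\cdots\varepsilon_{z_k}\,\psi_k(z_1,\dots,z_k).$$

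For one cluster and a bounded function $\phi$, averaging over the signs and using (8) gives
$$\begin{aligned}\mathbb E_{P_\emptyset}\Big[\sum_{z\in X}\varepsilon_z\phi(z)\prod_{z'\in X^+}(1+u(z'))\Big]&=\mathbb E_{P_\emptyset}\sum_{z\in X}\phi(z)\frac{u(z)}2\prod_{z'\in X-z}\Big(1+\frac{u(z')}2\Big)\\&=n\int\phi(z)u(z)Z_z(u)\,d\tau(z)=nZ_\emptyset(u)\int\phi v\,d\tau.\end{aligned}$$
Let $Y'$ consist of the positive points of the clusters in $\{1,2\}\cup J$. Apply the last identity to each of $l_1,\dots,l_k$, and then use (11). Through degree $s$,
$$\mathbb E_{Q_{\ne}}\Big[W\prod_{z\in Y'}(1+u(z))\Big]=Z_{y_1}Z_{y_2}Z_\emptyset^M\sum_k\int\psi_kv^{\otimes k}d\tau^k=Z_yZ_\emptyset^{M+1}=\mathbb E_{Q_=}\prod_{z\in Y'}(1+u(z)).$$

A finite symmetric signed measure on $\Omega^j$ is determined by its integrals against the functions $u^{\otimes j}$, by polarization. So for $j\le s$, the $j$-tuples of $Y'$ have the same mean measure under $W\,dQ_{\ne}$ and under $Q_=$. Given $y$ and $\mathcal F$, the estimator $F$ is a sum of bounded kernels over such tuples. Hence
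$$\mathbb E_{Q_=}F=\mathbb E_{Q_{\ne}}[WF]. \tag{12}$$

Products of signs over different sets of points are orthogonal. Thus the $W_k$ are orthogonal. Each set appears in $k!$ orders in $W_k$, so Cauchy–Schwarz and (8) give
$$\mathbb EW_k^2\le\frac{k!\,(M)_k(2n)^k\|\psi_k\|^2}{n^{2k}(M)_k^2}\le\Big(\frac8L\Big)^k\|\psi_k\|^2.$$
Here we used $k!\le n^k$ and $(M)_k\ge(L/4)^k$. By (11) and (4),
$$\mathbb E_{Q_{\ne}}W^2\le\frac{9t}{\bar\Lambda(y)}\sum_k\Big(\frac{800n^2t}{\delta^2L}\Big)^k\le\frac{18t}{\bar\Lambda(y)}. \tag{13}$$

**Final Step: Bounding the correlation**

Write $\mathbb E_=$ for expectation given $w_1=w_2=1$, and $\mathbb E_{\ne}$ for expectation given $(w_1,w_2)=(1,2)$. By symmetry,
$$\mathbb E[\chi F]=\tfrac1L\mathbb E_=F,\qquad \mathbb EF^2=\tfrac1L\mathbb E_=F^2+(1-\tfrac1L)\mathbb E_{\ne}F^2. \tag{14}$$

Let $\mathcal G$ be the event that $X_1+y_1+y_2$ is good, $X_2$ is good, and $M\ge L/2$. The variable $M$ is binomial with $L-2$ trials and success probability at least $3/4$. So (6) and Chebyshev's inequality give $\Pr_=(\mathcal G^c)\le4b+C/L$.

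By (12), (13), Cauchy–Schwarz and $\int\bar\Lambda\,d\sigma^2\le1$,
$$\begin{aligned}|\mathbb E_=[F\,\mathbb I_{\mathcal G}]|&\le\mathbb E_{\mathcal F}\Big[\mathbb I_{M\ge L/2}\int\bar\Lambda(y)\,|\mathbb E_{Q_=}F|\,d\sigma^2(y)\Big]\\&\le\sqrt{18t}\,\Big(\mathbb E_{\mathcal F}\int_{(\Omega\setminus R)^2}\mathbb E_{Q_{\ne}}F^2\,d\sigma^2\Big)^{1/2}\le\frac{\sqrt{18t}}\delta\,(\mathbb E_{\ne}F^2)^{1/2}.\end{aligned}$$
The last step uses (6) and the inequality $\mathbb E_{\ne}F^2\ge\mathbb E_{\mathcal F}\int\bar\Lambda(y_1)\bar\Lambda(y_2)\,\mathbb E_{Q_{\ne}}F^2\,d\sigma^2$.

We also have $|\mathbb E_=[F\,\mathbb I_{\mathcal G^c}]|\le(\Pr_=(\mathcal G^c)\,\mathbb E_=F^2)^{1/2}$. Add the two bounds and apply Cauchy–Schwarz with the weights in (14):
$$\mathrm{Corr}(F)=\frac{(\mathbb E_=F)^2}{L\,\mathbb EF^2}\le\frac{36t}{\delta^2L}+4b+\frac CL.$$
By (5), $\mathrm{Corr}(f)\le2\,\mathrm{Corr}(F)$. Inserting $\delta$ and the bound on $b$ completes the proof. ∎

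### A.4 Proof of Theorem 3.1b

Let $U$ be the number of kept sets. Let $U'$ be the number of kept sets whose labels are all different.

By Chebyshev's inequality, a cluster has at least $n/2$ points with probability at least $1/2$. So it contains a witness with probability at least $q/2$. Every such cluster meets a kept set, and a kept set meets at most $K$ clusters. Hence $\mathbb EU\ge Lq/(2K)$.

By Markov's inequality, $k$ points with different labels form a witness with probability at most $t^{1-k}$. The hypothesis implies $t\ge N$, so
$$\mathbb EU'\le\sum_{k\ge2}\binom Nkt^{1-k}\le\frac{N^2}t\le\frac{Lq}{4n}\le\frac{\mathbb EU}2.$$
By exchangeability, $\binom N2\mathbb E[\chi f]\ge\mathbb EU/2$ and $\binom N2\mathbb Ef^2\le\binom K2\mathbb EU$. Therefore $\mathrm{Corr}(f)\ge L\,\mathbb EU/(N^2K^2)\ge q/(2n^5)$. ∎

### A.5 Proofs of Theorems 3.2 and 3.4

We may assume that $n$ is large, since otherwise the conclusions hold by the choice of $C$.

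*Theorem 3.2.* Put $\kappa=\epsilon/(4+2\epsilon)$, $t=L^\kappa$ and $\alpha=14\log n/\log t\le7/\kappa$. Then $t^2\le L/n^2$, so the homogeneous case of Theorem 3.1a applies. For parts a and b, it remains to check the moment condition of Lemma A.1.

In part a, (2) gives $\alpha r\le d/2$. For small $c$ we have $K\le d/4$ and $6(1+\alpha)Kr^2/(pd)\le\frac12\log t$. Lemma A.3a gives the condition.

In part b, for small $c$ we have $\alpha r\le1/2$ and $5r\le\frac12\log t$. Lemma A.3b gives the condition with $K=d$.

In part c, if $K\le d$, combine Lemmas A.3c and A.2. If $K=d+1$, the points are linearly dependent under $\nu_K$ and almost surely independent under every other $\nu_\pi$ (see Step 1 of Section A.6). Then $B(\pi)=0$ for those $\pi$, and Lemma A.2 applies again. ∎

*Theorem 3.4.* Here $\Delta^2/(2p)\le\beta\le\Delta^2/p$. It follows that
$$\tfrac14\log L\le K_*p\beta^2\le\log L,\qquad K_*\beta\le1/C.$$
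Take $t=L^{1/10}$ and $\alpha=14\log n/\log t\le28$. Then $t^2\le L/n^4$. For $K\le cK_*$, Lemma A.4 gives the condition of Lemma A.1, and Theorem 3.1a gives the first claim.

For $K=\lceil C_1K_*\rceil$, choose $C_1$ so that $Kp\beta^2/32\ge20\log N$. Then choose $C$ so that $K\beta\le1$. Lemmas A.4 and A.2 give the second claim. ∎

### A.6 Proof of Theorem 3.3

**Step 1: Only true subspaces are kept**

Almost surely no point lies on a second subspace. Also, any $d$ points are almost surely independent, because fewer than $d$ points cannot span any $\mathcal D_l$.

Take $d+1$ points whose labels are not all equal, and let $l$ be the label of the last one. The first $d$ points span a $d$-dimensional space different from $\mathcal D_l$. The last point almost surely lies outside it.

So every kept span is a true subspace. It remains to find, for each subspace, one seed that collects only points of that subspace. This is immediate if $k_0=d$, so assume $d>k_0\ge C\gamma^{-2}\log N$.

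**Step 2: A seed from one subspace makes no errors**

We use the oracle device of [1]. Take the first $k_0$ points of $\mathcal D_1$ as the seed, and run the greedy rule on the points of $\mathcal D_1$ only. Let $\mathcal V_k$ be the span of dimension $k$, for $k_0\le k<d$.

Let $y_j\in\mathcal D_1$ be outside the seed, and let $\mathcal V_k^{(j)}$ be the span obtained when $y_j$ is deleted. It is independent of $y_j$, and it equals $\mathcal V_k$ as long as $y_j$ has not been chosen. Except with probability $2e^{-c\gamma^2k_0}$,
$$\|\mathrm{Proj}_{\mathcal V_k^{(j)}}y_j\|^2\ge(1-\gamma/8)\,k/d.$$

Now let $y_j=D_lx$ with $l\ne1$. The function $\|D_1^\top D_lx\|^2$ is $2$-Lipschitz on the sphere and has mean at most $1-\gamma$. By rotation invariance, $\mathcal V_k$ is a uniformly random subspace of $\mathcal D_1$, and it is independent of $y_j$. Except with probability $4e^{-c\gamma^2k_0}$,
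$$\|\mathrm{Proj}_{\mathcal V_k}y_j\|^2\le(1+\gamma/8)(1-\gamma/2)\,k/d<(1-\gamma/8)\,k/d.$$

Take a union bound over the at most $N^3$ choices of subspace, point and $k$. With probability at least $1-1/N$, the unrestricted greedy rule follows the oracle at every step, for every subspace.

**Final Step: Random subspaces**

With $\gamma=r/(2p)$, the inequality $k_0<d$ implies $r\ge4C\log N$. The quantity $1-\|D_l^\top D_{l'}\|_F^2/d$ is an average of $d$ squared projections of uniform unit vectors of $\mathbb R^p$ on an $r$-dimensional subspace. Each is at least $r/(2p)$ except with probability $2e^{-cr}$. So $(\max\mathrm{aff})^2\le1-\gamma$ with probability at least $1-1/N$. ∎

### A.7 Proof of Lemma A.1

Use a union bound, Markov's inequality, and $(4n)^k\le n^{6(k-1)}$ for $n,k\ge2$:
$$q_{4n}(K,t)\le\sum_{k=2}^K(4n)^kt^{-\alpha(k-1)/2}\le\sum_{k\ge2}n^{-(k-1)}\le\frac2n.\qquad∎$$

### A.8 Proof of Lemma A.2

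We may assume $K^2\le n$. Put $s=K-2$, and let $h(\pi)$ be $K$ minus the size of the largest block of $\pi$. Every index is separated from at least $h(\pi)$ others. So $\mathrm{cr}(\pi)\ge Kh(\pi)/2$ and $B(\pi)\le N^{-10h(\pi)}$. At most $K^{2h}\le N^h$ partitions have $h(\pi)=h$.

Accept a $K$-tuple if its density under $\nu_K$ exceeds its density under every other $\nu_\pi$, relative to a common dominating measure. Regard this as a test of whether all labels agree. Its error probability $e_\pi$ under $\nu_\pi$ is at most $B(\pi)$ if $h(\pi)\ge1$. It is at most $\sum_{h\ge1}N^{-9h}\le2N^{-9}$ if $h(\pi)=0$.

Let $m_l$ count the indices $i\ge3$ with $w_i=l$. Put $\mu_j=\mathbb E\binom{m_l}j=\binom{N-2}jL^{-j}$, which is nondecreasing for $j\le s$. For independent uniform $j$-sets $S,S'\subset\{3,\dots,N\}$,
$$\mathbb E\binom{m_l}j^2=\mu_j^2\,\mathbb EL^{|S\cap S'|}\le\mu_j^2\Big(1+\frac{jL}{N-2}\Big)^j\le\mu_j^2e^{2j^2/n}. \tag{15}$$

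Let $f$ be $\mu_s^{-1}$ times the number of $s$-sets $S$ for which $(y_1,y_2,y_S)$ is accepted. A test without errors would give $f^\circ=\chi\binom{m_{w_1}}s/\mu_s$. By (15), $L\,\mathbb E(f^\circ-\chi)^2\le CK^2/n$.

Let $M_\pi$ count the sets $S$ for which the labels of $(1,2,S)$ induce $\pi$. Such a set contains $j=\max\{s-h(\pi),0\}$ indices with a common label. So $M_\pi\le N^{h(\pi)}\sum_l\binom{m_l}j$, and (15) gives $\|M_\pi\|_2\le3N^{h(\pi)+1}\mu_s$.

Given the labels, the number of errors among these sets has second moment at most $M_\pi^2e_\pi$. Therefore
$$\|f-f^\circ\|_2\le\sum_\pi3N^{h(\pi)+1}\sqrt{e_\pi}\le C/N^2.$$
Thus $1-\mathrm{Corr}_K\le L\,\mathbb E(f-\chi)^2\le CK^2/n$. ∎

### A.9 Proof of Lemma A.3

Both $\nu_k$ and $\sigma^k$ are invariant under the orthogonal group, so they have the same conditional law given $G$. Hence $\Lambda_k$ is the ratio of the densities (3) at $D=d$ and $D=p$. This is the stated formula. Writing $\varphi=\varphi_k$, we get, for $d-\alpha r>k-1$,
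$$\log\mathbb E_{\nu_k}\Lambda_k^\alpha=\alpha[\varphi(p)-\varphi(d)]+\varphi(d-\alpha r)-\varphi(d). \tag{16}$$

Let $T(x)=(\log\Gamma)''(x)=\sum_{m\ge0}(x+m)^{-2}$. Comparison with integrals gives $T(x)\le x^{-1}+x^{-2}$ and $x^{-2}\le-T'(x)\le x^{-2}+2x^{-3}$. From (3),
$$\varphi''(D)=\frac14\sum_{i=0}^{k-1}\Big[T\Big(\frac{D-i}2\Big)-T\Big(\frac D2\Big)\Big]. \tag{17}$$

*a.* For $D\ge2k$, all arguments in (17) are at least $D/4\ge1$. This gives $\varphi''(D)\le3k(k-1)/D^2$. Expand (16) around $d$. The linear terms cancel, and $d-\alpha r\ge d/2\ge2k$. So (16) is at most
$$3k(k-1)\Big[\alpha r\int_d^p\frac{dD}{D^2}+\frac{2\alpha^2r^2}{d^2}\Big]=3\alpha\Big(1+\frac{2\alpha p}d\Big)\frac{k(k-1)r^2}{pd}.$$
Finally, $\alpha p/d\le\alpha+1/2$.

*b.* For $x\ge1/4$ we have $T(x)\le5/x$. So for $D\ge k-1/2$,
$$0\le-\varphi'(D)=\frac12\sum_{i=1}^{k-1}\int_{(D-i)/2}^{D/2}T(x)\,dx\le\frac52\sum_{i=1}^{k-1}\log\frac{2k}{k-i}\le5(k-1),$$
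where we used $k^k/k!\le e^{k-1}$. The bracket in (16) is therefore nonpositive, and the rest is at most $5\alpha r(k-1)$.

*c.* We have $B(\pi)=\int(\Lambda_k\prod_{I\in\pi}\Lambda_{|I|})^{1/2}d\sigma^k$. Up to a constant, the factor $\Lambda_k^{1/2}$ changes the parameter in (3) from $p$ to $\bar D=(p+d)/2$. Under that law the diagonal blocks are independent. Integrating each of them gives
$$\log B(\pi)=\varphi_\pi(\bar D)-\tfrac12[\varphi_\pi(p)+\varphi_\pi(d)],\qquad \varphi_\pi=\varphi_k-\sum_{I\in\pi}\varphi_{|I|}.$$

List the blocks one after another, counting positions from $0$. Consider an index at position $i$ overall and position $i'$ in its block. By (17), its contribution to $\varphi_\pi''(D)$ is
$$\frac14\Big[T\Big(\frac{D-i}2\Big)-T\Big(\frac{D-i'}2\Big)\Big]\ge\frac{i-i'}{2D^2}.$$
The differences $i-i'$ sum to $\mathrm{cr}(\pi)$. Hence $\varphi_\pi''\ge\mathrm{cr}(\pi)/(2p^2)$ on $[d,p]$, and $\log B(\pi)\le-r^2\mathrm{cr}(\pi)/(16p^2)$. ∎

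### A.10 Proof of Lemma A.4

Rescale the points so that $\sigma=\mathcal N(0,I_p)$. Under $\nu_k$, the $p$ coordinates of the $k$-tuple are iid $\mathcal N(0,I+E)$, where $E=\beta(\mathbf 1\mathbf 1^\top-I)$. We have $\mathrm{tr}\,E=0$, $\|E\|_2\le k\beta$ and $\|E\|_F^2=k(k-1)\beta^2$.

A Gaussian integral gives
$$\log\mathbb E_{\nu_k}\Lambda_k^\alpha=-\frac p2\big[\alpha\log\det(I+E)+\log\det(I-\alpha E)\big].$$
The first claim follows from $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$.

Put $\Sigma=I+E$. Under $\nu_\pi$, the covariance $\Sigma_\pi$ is obtained from $\Sigma$ by setting the entries between blocks to zero. So $\|\Sigma-\Sigma_\pi\|_F^2=2\beta^2\mathrm{cr}(\pi)$. Another Gaussian integral gives
$$-\log B(\pi)=\frac p2\Big[\log\det\frac{\Sigma+\Sigma_\pi}2-\frac{\log\det\Sigma+\log\det\Sigma_\pi}2\Big].$$
Both matrices have eigenvalues in $(0,2]$. On this set, $\log\det$ is strongly concave in Frobenius norm with modulus $1/4$. The bracket is therefore at least $\|\Sigma-\Sigma_\pi\|_F^2/32$, which proves the second claim. ∎
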